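# An Elementary Proof of the Plant Stability Region for V2I-Based Platooning with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the plant stability theorem of Wang, Duan, Lai, Mu and Li for platoons controlled through vehicle-to-infrastructure (V2I) links. For positive gains $\lambda,\eta$ and a constant delay $\tau>0$, all roots of $s^2+(\eta s+\lambda)e^{-\tau s}$ have negative real parts if and only if $\eta=w\sin(\tau w)$ and $\lambda<w^2\cos(\tau w)$ for some $w\in(0,\pi/(2\tau))$. This is the region described in the remark that follows their theorem; the inequalities printed in the theorem itself need a correction. Sufficiency follows from one inequality on each side of the circle $|s|=w$. Necessity follows from the intermediate value theorem on an explicit arc. The proof counts no roots, follows no roots as parameters vary, and uses no theorem of complex analysis.

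## I. Introduction

In V2I-based platooning, a roadside unit collects the positions and velocities of the vehicles and returns acceleration commands. Communication and computation delay these commands, and the delay limits the usable control gains. The main theorem of Wang et al. [1, Theorem 1] determines the gains for which such a platoon settles into its formation, a property called plant stability. The theorem concerns the roots of a single function,
$$\Theta(s)=s^2+(\eta s+\lambda)e^{-\tau s}. \tag{1}$$

The stability of (1) is a classical question, and the proofs that we know follow three routes. The first applies Pontryagin's theorem on the zeros of exponential polynomials, as in Bellman and Cooke [2, Ch. 13]. The second applies the argument principle, usually as the Nyquist criterion; see Stépán [3]. The third finds the parameters that admit imaginary roots and computes the direction in which those roots move. Its versions include the D-subdivision proof in [1] and the crossing method of Cooke and Grossman [4], which Yu, Chen and Cao [5] applied to second-order consensus.

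The Nyquist and crossing proofs are the shortest of these, but both rest on a general theorem that counts roots. A complete crossing proof, for example, must bound the unstable roots and invoke Rouché's theorem to keep their number constant between crossings. It must also locate every crossing, differentiate an implicitly defined root there, and supply a starting value for the count.

The theorem asks only whether an unstable root exists, and this can be decided directly. The contributions of this paper are as follows:

- **Sufficiency from two inequalities:** Let $w$ be the frequency that appears in the statement, and let $\operatorname{Re}s\ge0$. For $|s|\ge w$, the term $s^2$ in (1) has larger modulus than the delayed term. For $0<|s|<w$, the quotient $\Theta(s)/s$ has positive real part.
- **Necessity from one arc:** The quadratic formula gives an arc on which the two terms of (1) have equal modulus. If their phase difference starts at $\pi$ or above, it takes the value $\pi$ on the arc, and that point is an unstable root. This also gives the known delay margin.

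The ingredients have precedents. Combining a gain bound at some frequencies with a positivity condition at the others is the idea of the mixed small gain and passivity theorem of Griggs, Anderson and Lanzon [6]. Estimating a hypothetical unstable root directly is a familiar device for first-order delay equations. Separate magnitude and angle conditions come from Evans' root locus [7], and Nishiguchi [8] derives stability regions from a critical delay for a first-order equation. What we add is the observation that splitting the half-plane at $|s|=w$ makes two elementary estimates cover the exact region, together with the arc argument for the converse. We have not found this proof in the literature.

Section II recalls the model. Section III states the stability results, Section IV evaluates some examples, and Section V concludes. The proofs are in the appendices.

## II. System Descriptions

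We use the model of [1]. Vehicle $0$ leads at constant speed $v_o$, and the followers $i=1,\dots,M$ obey $\dot x_i=v_i$ and $\dot v_i=u_i$. The desired spacing is $d=hv_o+l$, where $h\ge0$ is the time headway and $l$ is the standstill distance. The control law is
$$
\begin{aligned}
u_i(t)=-\big[&K_x(x_i-x_{i-1}+hv_i+l)+K_v(v_i-v_{i-1})\\
&+K_{v_o}(v_i-v_o)+K_{x_o}(x_i-x_0+id)\big](t-\tau),
\end{aligned} \tag{2}
$$
with four positive gains and a common constant delay $\tau>0$. Put
$$\lambda=K_x+K_{x_o},\qquad \eta=K_xh+K_v+K_{v_o}.$$

In the coordinates $z_i=x_i-x_0+id$, we have $z_0=0$, and (2) becomes
$$\ddot z_i(t)=\big[-\lambda z_i-\eta\dot z_i+K_xz_{i-1}+K_v\dot z_{i-1}\big](t-\tau). \tag{3}$$
The platoon is *plant stable* if, for all initial data, every spacing error $e_i=z_i-z_{i-1}$ tends to $0$ and every $v_i$ tends to $v_o$. Equivalently, every $(z_i,\dot z_i)$ tends to $0$.

## III. Stability Analysis

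The system (3) is triangular, so its characteristic determinant is $\Theta(s)^M$. All solutions of a linear autonomous retarded system tend to zero exactly when all its characteristic roots have negative real parts [9, Ch. 7]. Plant stability therefore means that
$$\Theta(s)\ne0\quad\text{whenever}\quad\operatorname{Re}s\ge0. \tag{4}$$
Condition (4) is also the starting point of [1] and of the frequency-domain proofs cited above. No outside result on delay equations is used from here on.

### A. Plant Stability

**Theorem 1.** *Let $\lambda,\eta,\tau>0$. Condition (4) holds if and only if $(\lambda,\eta)$ lies in*
$$\mathcal G(\tau)=\Big\{(\lambda,\eta):\ \eta=w\sin(\tau w),\ \ 0<\lambda<w^2\cos(\tau w)\ \text{ for some } w\in\big(0,\tfrac{\pi}{2\tau}\big)\Big\}. \tag{5}$$

*Proof:* See Appendix A.

**Remark 1:** The function $w\sin(\tau w)$ increases from $0$ to $\pi/(2\tau)$ on the interval in (5). Thus each $\eta<\pi/(2\tau)$ determines one $w$, and the stable values of $\lambda$ form the interval $(0,w^2\cos(\tau w))$. This is exactly the region described in [1, Remark 2].

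The display in [1, Theorem 1] instead reads $\lambda\le w^2\cos(\tau w)$, $\eta\le w\sin(\tau w)$, which cannot be taken literally. If both are equalities, then $\Theta(jw)=0$. Moreover, for $\tau=1$ the pair $(\lambda,\eta)=(0.4,0.1)$ satisfies both strictly with $w=\pi/4$. It is nevertheless unstable, since (5) forces $\eta/\lambda>\tan(\tau w)/w>\tau$.

The same proof gives the familiar form of the criterion in terms of the delay.

**Corollary 1.** *For $\lambda,\eta,\tau>0$, condition (4) holds if and only if $\tau<\varphi/\omega$, where*
$$\omega=\Big(\frac{\eta^2+\sqrt{\eta^4+4\lambda^2}}{2}\Big)^{1/2},\qquad \varphi=\arctan\frac{\eta\omega}{\lambda}. \tag{6}$$

*Proof:* Appendix A proves the cycle of implications $(\lambda,\eta)\in\mathcal G(\tau)\Rightarrow(4)\Rightarrow\tau\omega<\varphi\Rightarrow(\lambda,\eta)\in\mathcal G(\tau)$. ∎

### B. String Stability

Subtracting consecutive equations in (3) shows that the transfer function from $e_{i-1}$ to $e_i$, for $i\ge2$, is
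$$\mathcal H(s)=\frac{(K_vs+K_x)e^{-\tau s}}{\Theta(s)}.$$
String stability in [1] means that $|\mathcal H(jy)|<1$ for all real $y$. For completeness we include the sufficient condition of [1, Theorem 2], and we note that it also implies plant stability.

**Theorem 2.** *In the model of Section II, suppose that $\lambda\le K_vK_{v_o}$ and $\eta\le1/(2\tau)$. Then the platoon is both string stable and plant stable.*

*Proof:* See Appendix B.

## IV. Numerical Results

Table I evaluates (6) for the four gain sets in [1, Table II], with $h=0.2$ s. These rounded values are illustrations and play no part in the proofs.

**Table I. Delay margins**

| $\lambda$ | $\eta$ | Delay used in [1] (s) | Margin $\varphi/\omega$ (s) |
|---|---|---|---|
| 0.554 | 1.5546 | 0.1 | 0.85 |
| 0.510 | 1.5426 | 0.2 | 0.87 |
| 0.477 | 1.5498 | 0.3 | 0.87 |
| 0.600 | 0.4000 | 0.3 | 0.61 |

All four designs are plant stable, including the last, which [1] uses to illustrate string instability.

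## V. Conclusions

For positive gains and one constant delay, we derived the exact plant stability region of the V2I-based platoon from two inequalities and the intermediate value theorem. The inequalities exclude every point of the closed right half-plane as a root when the gains lie in the region. For all other positive gains, such a root lies on an explicit arc.

## Appendix A: Proof of Theorem 1

Write $s=\xi+jy$ and $r=|s|$. The two terms of $e^{\tau s}\Theta(s)=s^2e^{\tau s}+(\eta s+\lambda)$ satisfy
$$|s^2e^{\tau s}|^2=r^4e^{2\tau\xi},\qquad |\eta s+\lambda|^2=\eta^2r^2+\lambda^2+2\eta\lambda\xi. \tag{A.1}$$

**Sufficiency.** Let $w$ be as in (5), and let $\xi\ge0$. Since $\Theta(0)=\lambda\neq0$ and roots occur in conjugate pairs, we may assume $r>0$ and $y\ge0$.

If $r\ge w$, then (5) gives $\eta^2r^2+\lambda^2<r^4\sin^2(\tau w)+r^4\cos^2(\tau w)=r^4$ and $\eta\lambda\le\tau w^2\cdot w^2\le\tau r^4$. Hence
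$$|\eta s+\lambda|^2<r^4(1+2\tau\xi)\le|s^2e^{\tau s}|^2 .$$

If $r<w$, then $0\le\tau y\le\tau r<\pi/2$, and
$$
\begin{aligned}
e^{\tau\xi}\operatorname{Re}\frac{\Theta(s)}{s}
&=\xi e^{\tau\xi}+\eta\cos(\tau y)+\lambda\,\frac{\xi\cos(\tau y)-y\sin(\tau y)}{r^2}\\
&\ge\eta\cos(\tau r)-\lambda\,\frac{\sin(\tau r)}{r}>0 .
\end{aligned}
$$
The last step holds because $\eta/\lambda>\tan(\tau w)/w>\tan(\tau r)/r$, by (5) and the monotonicity of $\tan(t)/t$ on $(0,\pi/2)$.

In both cases $\Theta(s)\ne0$, which proves (4).

**Necessity.** Assume (4). For each $\xi\ge0$, equating the two expressions in (A.1) gives a quadratic equation in $r^2$. Its positive solution is
$$r(\xi)^2=\frac{\eta^2+\sqrt{\eta^4+4e^{2\tau\xi}(\lambda^2+2\eta\lambda\xi)}}{2e^{2\tau\xi}} .$$
The function $r(\xi)>0$ is continuous and tends to $0$ as $\xi\to\infty$, so there is a least $\xi_1>0$ with $r(\xi_1)=\xi_1$. The arc
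$$s(\xi)=\xi+j\sqrt{r(\xi)^2-\xi^2},\qquad 0\le\xi\le\xi_1,$$
runs from $j\omega$, where $\omega=r(0)$, to the real point $\xi_1$.

On this arc, $s$ and $\eta s+\lambda$ are nonzero and lie in the closed first quadrant. With arguments taken in $[0,\pi/2]$, the function
$$\psi(\xi)=\tau\operatorname{Im}s+2\arg s-\arg(\eta s+\lambda),\qquad s=s(\xi),$$
is therefore continuous. Since $|s^2e^{\tau s}|=|\eta s+\lambda|$ on the arc,
$$e^{\tau s}\Theta(s)=(\eta s+\lambda)\big(1+e^{j\psi}\big).$$
By (4), $\psi$ never equals $\pi$. As $\psi(\xi_1)=0$, the intermediate value theorem gives $\psi(0)<\pi$.

At $\xi=0$, the equality of moduli reads $\lambda+j\eta\omega=\omega^2e^{j\varphi}$ with $\varphi\in(0,\pi/2)$; these are the $\omega$ and $\varphi$ of (6). Thus $\psi(0)=\tau\omega+\pi-\varphi$, and we obtain
$$\tau\omega<\varphi. \tag{A.2}$$

Finally, (A.2) and $\eta=\omega\sin\varphi$ give
$$\omega\sin(\tau\omega)<\eta<\frac{\varphi}{\tau}\sin\varphi .$$
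So $\eta=w\sin(\tau w)$ for some $w\in(\omega,\varphi/\tau)$. For this $w$ we have $\tau w<\varphi<\pi/2$ and $\lambda=\omega^2\cos\varphi<w^2\cos(\tau w)$. Hence $(\lambda,\eta)\in\mathcal G(\tau)$. ∎

## Appendix B: Proof of Theorem 2

The string stability estimate is that of [1, Appendix B], in condensed form. The hypotheses give
$$\eta^2-2\lambda\ge(K_v+K_{v_o})^2-2K_vK_{v_o}\ge K_v^2 .$$
For real $y$, using $\cos(\tau y)\le1$, $y^3\sin(\tau y)\le\tau y^4$ and $\lambda>K_x$, we get
$$
\begin{aligned}
|\Theta(jy)|^2&=\lambda^2+\eta^2y^2+y^4-2\lambda y^2\cos(\tau y)-2\eta y^3\sin(\tau y)\\
&\ge\lambda^2+(\eta^2-2\lambda)y^2+(1-2\eta\tau)y^4\\
&>K_x^2+K_v^2y^2 .
\end{aligned}
$$
Hence $|\mathcal H(jy)|<1$.

For plant stability, note that $\tau\eta\le\frac12<\frac\pi3\sin\frac\pi3$. So $\eta=w\sin(\tau w)$ for some $w\in(0,\pi/(3\tau))$, and
$$w^2\cos(\tau w)>w^2/2>\eta^2/2>\lambda .$$
Theorem 1 now applies. ∎

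## References

[1] L. Wang, Y. Duan, Y. Lai, S. Mu, and X. Li, "V2I-based platooning design with delay awareness," arXiv:2012.03243, 2020.

[2] R. Bellman and K. L. Cooke, *Differential-Difference Equations*. New York: Academic Press, 1963.

[3] G. Stépán, *Retarded Dynamical Systems: Stability and Characteristic Functions*. Harlow: Longman, 1989.

[4] K. L. Cooke and Z. Grossman, "Discrete delay, distributed delay and stability switches," *J. Math. Anal. Appl.*, vol. 86, pp. 592–627, 1982.

[5] W. Yu, G. Chen, and M. Cao, "Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems," *Automatica*, vol. 46, no. 6, pp. 1089–1095, 2010.

[6] W. M. Griggs, B. D. O. Anderson, and A. Lanzon, "A 'mixed' small gain and passivity theorem in the frequency domain," *Syst. Control Lett.*, vol. 56, no. 9–10, pp. 596–602, 2007.

[7] W. R. Evans, "Control system synthesis by root locus method," *Trans. AIEE*, vol. 69, pp. 66–69, 1950.

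[8] J. Nishiguchi, "Stability region and critical delay," arXiv:2109.10426, 2021.

[9] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. New York: Springer, 1993.
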